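\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bUps}{\boldsymbol{\Upsilon}}

\begin{document}
\begin{frontmatter}
\title{A Short Derivation of the Power Inverse Wishart\\
Maximum A Posteriori Covariance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A covariance matrix estimated from few observations in high dimension
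needs to be regularized. Nielsen and Sporring showed that a power
inverse Wishart prior gives a maximum a posteriori (MAP) estimator
which is found by solving one scalar equation for each eigenvalue. The
usual routes to such a result go through matrix calculus and convexity,
or through the von Neumann--Fan trace inequality. We give a proof of a
few lines which uses only the spectral theorem and the derivative of a
function of one variable. It yields existence, uniqueness and the
formula in a single step, for every real power $q>0$. Short proofs of
the integrability of the prior and of the asymptotic properties of the
estimator are included.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In shape analysis and many other fields there are often more variables
than observations, and the empirical covariance matrix is then
singular. Nielsen and Sporring \cite{ns} addressed this with a family
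of priors, the power inverse Wishart distributions. Their main result
\cite[Theorem~3]{ns} identifies the MAP estimator: after rescaling by
the matrix parameter of the prior, it has the eigenvectors of the
empirical covariance matrix, and each of its eigenvalues is determined
by a scalar equation.

This paper gives a simpler proof of that theorem. We write the negative
log posterior as a weighted sum of values of functions of one variable
and bound each value by the minimum of its function. The weights are
squared inner products of eigenvectors, a device borrowed from the
proof of Klein's inequality \cite{petz,tropp}.

The prior is recalled in section~\ref{sec:prior}.
Section~\ref{sec:MAP} contains the proof and a comparison with earlier
arguments; it needs nothing from the other sections but the definition
of the prior. In sections~\ref{sec:floor} and~\ref{sec:asymp} we deduce
the regularization bounds and the limit theorems of \cite{ns}.

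\section{The Power Inverse Wishart Prior}\label{sec:prior}

All matrices are real, and powers of a positive definite matrix are
defined through its spectral decomposition.

\begin{definition}
Let $\bPsi$ be a positive definite $p\times p$-matrix, let $m$ be real
and let $q>0$. The power inverse Wishart prior with parameters
$(\bPsi,m,q)$ is the possibly improper prior on the positive definite
$p\times p$-matrices whose Lebesgue density is proportional to
\begin{equation}\label{eq:prior}
  g(\bSig)=|\bSig|^{-(qm+p+1)/2}
  \exp\left(-\tfrac12\tr\left(
  \big(\bPsi^{1/2}\bSig^{-1}\bPsi^{1/2}\big)^{q}\right)\right).
\end{equation}
\end{definition}

In \cite{ns}, $q$ is a positive integer and $m\ge p$. For $q=1$ we have
the inverse Wishart prior, which is classically known to be integrable
for all real $m>p-1$ (this is the multivariate gamma integral; see
\cite[Chapter~2]{muirhead}). For integer $q$, integrability is deduced
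from that case in \cite[Theorem~1]{ns} by estimating the Jacobian of
the matrix power map. A pointwise comparison is enough.

\begin{theorem}\label{thm:proper}
If $q\ge1$ and $qm>p-1$, then \eqref{eq:prior} is integrable.
\end{theorem}

\noindent\emph{Proof} For $t>0$ we have $t^q\ge t-1$, as is seen by
treating $t\le1$ and $t\ge1$ separately. Applied to the eigenvalues of
$\bPsi^{1/2}\bSig^{-1}\bPsi^{1/2}$, this gives
\[
  g(\bSig)\le e^{p/2}\,|\bSig|^{-(qm+p+1)/2}
  \exp\left(-\tfrac12\tr\big(\bPsi\bSig^{-1}\big)\right),
\]
a multiple of the inverse Wishart density with parameters
$(\bPsi,qm)$.\qed

\section{The Maximum A Posteriori Estimator}\label{sec:MAP}

Let $\bX_1,\ldots,\bX_n$ be independent $N_p(\bmu,\bSig)$ vectors with
$\bSig$ positive definite, and put
\[
  \bar{\bX}=\frac1n\sum_{k=1}^n\bX_k,\qquad
  \bS=\frac1n\sum_{k=1}^n(\bX_k-\bar{\bX})(\bX_k-\bar{\bX})^\top.
\]
No assumption is made on the rank of $\bS$. With the prior
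\eqref{eq:prior} for $\bSig$ and a flat prior for $\bmu$, a MAP
estimator is a maximizer of likelihood times prior,
\[
  \pi(\bmu,\bSig)=\frac{g(\bSig)}{|\bSig|^{n/2}}
  \exp\left(-\frac n2\tr\big(\bS\bSig^{-1}\big)
  -\frac n2(\bar{\bX}-\bmu)^\top\bSig^{-1}(\bar{\bX}-\bmu)\right).
\]
For each $\bSig$, the only maximizing value of $\bmu$ is $\bar{\bX}$.
Rescaling as in \cite{ns}, we write
\[
  \bUps=\bPsi^{1/2}\bSig^{-1}\bPsi^{1/2},\qquad
  \bA=\bPsi^{-1/2}\bS\bPsi^{-1/2},\qquad N=n+p+qm+1.
\]
The map $\bSig\mapsto\bUps$ is a bijection of the set of positive
definite matrices, and up to an additive constant
$-2\log\pi(\bar{\bX},\bSig)$ equals
\begin{equation}\label{eq:F}
  F(\bUps)=\tr(\bUps^q)+n\tr(\bA\bUps)-N\log|\bUps|.
\end{equation}
It remains to minimize $F$. Let $\bV$ be any orthogonal matrix whose
columns $\bv_1,\ldots,\bv_p$ are eigenvectors of $\bA$, and let
$a_1,\ldots,a_p\ge0$ be the corresponding eigenvalues.

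\begin{theorem}\label{thm:MAP}
Suppose that $q>0$ and $N>0$. For each $i$, the equation
\begin{equation}\label{eq:root}
  q\lambda^q+na_i\lambda-N=0
\end{equation}
has exactly one positive solution $\lambda_i$. The MAP estimator
exists, is unique, and is given by $\hat{\bmu}=\bar{\bX}$ and
\begin{equation}\label{eq:MAP}
  \hat{\bSig}=\bPsi^{1/2}\bV\hat{\bDel}^{-1}\bV^\top\bPsi^{1/2},
  \qquad
  \hat{\bDel}=\operatorname{diag}(\lambda_1,\ldots,\lambda_p).
\end{equation}
\end{theorem}

\noindent\emph{Proof} For $t>0$ let $f_i(t)=t^q+na_it-N\log t$. The
function $tf_i'(t)=qt^q+na_it-N$ is continuous and increases strictly
from $-N$ to $\infty$. Hence it has exactly one zero $\lambda_i$, and
$f_i(t)>f_i(\lambda_i)$ for all $t\ne\lambda_i$.

Let $\bUps$ be positive definite, with eigenvalues $t_j$ and
orthonormal eigenvectors $\bw_j$. Then
$\tr(\bA\bUps)=\sum_{i,j}a_it_j(\bw_j^\top\bv_i)^2$. Since both bases
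are orthonormal, the numbers $(\bw_j^\top\bv_i)^2$ sum to one over
either index. Therefore
\begin{equation}\label{eq:key}
  F(\bUps)=\sum_{i,j}(\bw_j^\top\bv_i)^2f_i(t_j)
  \ \ge\ \sum_i f_i(\lambda_i).
\end{equation}
Equality holds if and only if, for all $i$ and $j$,
\[
  0=(t_j-\lambda_i)\,\bw_j^\top\bv_i
   =\bw_j^\top(\bUps\bv_i-\lambda_i\bv_i),
\]
that is, if and only if $\bUps\bv_i=\lambda_i\bv_i$ for all $i$. Thus
$\bV\hat{\bDel}\bV^\top$ is the one and only minimizer of $F$, which is
\eqref{eq:MAP}.\qed

\medskip
For positive integers $q$ and $m\ge p$ this is \cite[Theorem~3]{ns}.
Repeated and zero eigenvalues need no separate treatment, and the
uniqueness shows that \eqref{eq:MAP} does not depend on the choice of
$\bV$.

\medskip
\noindent\emph{Remark.} The earlier arguments are of two kinds. The
first uses matrix calculus. In \cite{ns} the first and second
differentials of \eqref{eq:F} are computed, and its limiting behaviour
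is examined to obtain a minimizer. The stationarity equation then shows
that the minimizer commutes with $\bA$, and the two are diagonalized
simultaneously. One can shorten this by guessing the solution and
checking that it is stationary, as is done for a quadratic penalty in
\cite[Lemma~11]{atchade}; see also \cite{wieringen} for this penalty.
That still requires the gradients and the convexity of $\tr(\bUps^q)$
and $-\log|\bUps|$ as functions of a matrix. The proof above uses
neither. In fact $F$ is not convex for $0<q<1$, because
$t^2f_i''(t)=N-q(1-q)t^q$ is then negative for large $t$.

The second kind first optimizes the eigenvectors of $\bUps$ with its
eigenvalues held fixed. Chi and Lange \cite{chi} do this for a related
prior by means of the von Neumann--Fan trace inequality. General
reductions to the eigenvalues are given by Benfenati, Chouzenoux and
Pesquet \cite[Theorem~1]{benfenati} and by Tyler and Yi
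\cite[Lemma~2.2]{tyler}. This route covers arbitrary orthogonally
invariant penalties, and it too leads to \eqref{eq:MAP} for real $q$.
Its work lies in the trace inequality and, for uniqueness, in the
description of the cases of equality. The standard proof of that
inequality starts from the weights in \eqref{eq:key} and must then
solve an extremal problem over doubly stochastic matrices (see
\cite{mirsky}). In \eqref{eq:key} this problem never arises: once each
$f_i(t_j)$ is replaced by $f_i(\lambda_i)$, the sum no longer depends
on the weights. No ordering or matching of eigenvalues is needed.

\medskip
\noindent\emph{Remark.} Expanding a trace in two eigenbases is an old
idea. It is used by Hoffman and Wielandt \cite{hw}, and it is how the
generalized Klein inequality is proved (\cite[Proposition~3]{petz},
\cite[Proposition~8.3.5]{tropp}). The bound in \eqref{eq:key} can be
viewed as an instance of that inequality. Our contribution is the
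observation that the expansion, with its case of equality, is by itself
a complete proof of theorem~\ref{thm:MAP}.

\section{Floor and shrinkage bounds}\label{sec:floor}

From now on $q\ge1$ is a fixed real number. Put $x_i=1/\lambda_i$, and
let $\beta=(q/N)^{1/q}$ and $\rho=n/N$ be the floor and the shrinkage
of \cite{ns}. Equation \eqref{eq:root} shows that $x_i$ increases with
$a_i$, that $x_i\ge\max(\beta,\rho a_i)$, and that
$Nx_i-na_i=qx_i^{1-q}$. Inserting $x_i\ge\beta$ on the right of this
identity gives $\beta\le x_i\le\beta+\rho a_i$. By \eqref{eq:MAP} we
recover the bounds of \cite[Section~4]{ns},
\[
  \beta\bPsi\le\hat{\bSig}\le\beta\bPsi+\rho\bS,
\]
in the positive semi-definite order. Inserting $x_i\ge\rho a_i$ instead
gives
\begin{equation}\label{eq:gap}
  0<Nx_i-na_i\le q(\rho a_i)^{1-q}\qquad\text{whenever }a_i>0.
\end{equation}

\section{Asymptotic consequences}\label{sec:asymp}

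As in \cite[Theorems~4 and~5]{ns}, limit results are obtained by
comparing $\hat{\bSig}$ with $\bS$. The bound \eqref{eq:gap} serves for
both fixed and increasing dimension.

\begin{theorem}
Let $p$, $m$, $\bPsi$ and $\bSig$ be fixed, and let $n\to\infty$. Then
$\hat{\bSig}-\bS=O_P(1/n)$, and the ordered eigenvalues of
$\hat{\bSig}$ and $\bS$ differ by $O_P(1/n)$. In particular the limit
distributions on the scale $1/\sqrt n$ are the same for the two
estimators.
\end{theorem}

\noindent\emph{Proof} Here $\rho\to1$, and $\min_ia_i$ has a positive
limit in probability because $\bS$ converges to $\bSig$. By
\eqref{eq:MAP} and \eqref{eq:gap}, $N\hat{\bSig}-n\bS=O_P(1)$. As $N-n$
is constant, also $N(\hat{\bSig}-\bS)=O_P(1)$. By Weyl's inequality,
the ordered eigenvalues of two symmetric matrices differ by at most the
operator norm of their difference.\qed

\medskip
Next let $\bSig=\bI$, and let $n,p\to\infty$ with
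$n/p\to\gamma\in[0,\infty]$. Define
\[
  M_{n,p}=(\sqrt n+\sqrt p)^2,\qquad
  D_{n,p}=(\sqrt n+\sqrt p)
  \left(\frac1{\sqrt n}+\frac1{\sqrt p}\right)^{1/3}.
\]
Johnstone \cite{johnstone} and El Karoui \cite{karoui} proved that if
$\bZ$ is an $n\times p$-matrix of independent standard normal
variables, then $(\lambda_{\max}(\bZ^\top\bZ)-M_{n,p})/D_{n,p}$
converges in distribution to the Tracy--Widom law $TW_1$. They state
this with the larger index of $M$ and $D$ lowered by one. Bounded
shifts of the indices do not matter, since they change $D_{n,p}$ by a
factor tending to one and change $M_{n,p}$ by
$O\big((\sqrt n+\sqrt p)(1/\sqrt n+1/\sqrt p)\big)=o(D_{n,p})$. As
$n\bS$ is distributed like $\bZ^\top\bZ$ with $n-1$ rows in $\bZ$, it
follows that
\begin{equation}\label{eq:TW}
  \frac{n\lambda_{\max}(\bS)-M_{n,p}}{D_{n,p}}
  \stackrel{\mathcal D}{\longrightarrow}TW_1.
\end{equation}

\begin{theorem}
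In this setting, let $\bPsi=\alpha\bI$ with $\alpha>0$ fixed, and let
$m/p\to\kappa\in[0,\infty)$. Then
\[
  \frac{N\lambda_{\max}(\hat{\bSig})-M_{n,p}}{D_{n,p}}
  \stackrel{\mathcal D}{\longrightarrow}TW_1.
\]
\end{theorem}

\noindent\emph{Proof} The eigenvalues of $\bS$ and $\hat{\bSig}$ are
$\alpha a_i$ and $\alpha x_i$, in the same order, so \eqref{eq:gap}
gives
\[
  0<N\lambda_{\max}(\hat{\bSig})-n\lambda_{\max}(\bS)
  \le q\alpha^q\left(\frac{N}{n\lambda_{\max}(\bS)}\right)^{q-1}.
\]
Since $D_{n,p}/M_{n,p}\to0$, \eqref{eq:TW} shows that
$n\lambda_{\max}(\bS)/M_{n,p}\to1$ in probability. Moreover
$M_{n,p}\ge n+p$ and $N=O(n+p)$, so the right hand side is $O_P(1)$.
Divide by $D_{n,p}\ge n^{1/3}$ and apply \eqref{eq:TW}.\qed

\medskip
\noindent\emph{Remark.} In the statement of \cite[Theorem~5]{ns}, the
difference $\lambda_{\max}(\hat{\bSig})-M_{n,p}/N$ is divided by
$D_{n,p}/(n+p)$ rather than by $D_{n,p}/N$. With that scale the limit
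is a $TW_1$ variable multiplied by $(1+\gamma)/(1+\gamma+q\kappa)$, the
factor being one for $\gamma=\infty$.

\section{Conclusion}

Existence, uniqueness and the form of the power inverse Wishart MAP
estimator can all be read off from the single line \eqref{eq:key}. The
power $q$ enters only through the functions $f_i$ of one variable, so
it need not be an integer, a point left open in the conclusion of
\cite{ns}. The formula for the estimator holds for all real $q>0$, and
we have obtained the integrability of the prior, the regularization
bounds and the limit theorems for all real $q\ge1$.

\end{document}
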